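\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand*{\RR}{\mathbb R}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\la}{\lambda}
\newcommand*{\wx}{\widehat x}
\newcommand*{\wu}{\widehat u}
\newcommand*{\ww}{\widehat w}
\newcommand*{\wm}{\widehat\mu}
\newcommand*{\cN}{\mathcal N}
\newcommand*{\cC}{\mathcal C}
\newcommand*{\cU}{\mathcal U}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title[Local controllability beyond the second order]{Local controllability beyond the second order and its exact rate under coercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{center}
{\sc Abstract}
\end{center}
\medskip

We give a sufficient condition for local controllability in which the test variation may depend on the multiplier and may act at any order. It needs only first derivatives in the state, allows any control set, and contains the second-order condition of Avakov and Magaril-Il'yaev. A converse is proved for $C^2$ systems of at most quadratic growth in the control, with an interior reference control. Suppose that there are Pontryagin multipliers of Morse index less than the number of constraints, and that all of these satisfy the maximum condition with a quadratic margin. Then local controllability and its rate are determined by a finite-dimensional minimax. If such a system is analytic and locally controllable, it has an exact rational H\"older exponent. A polynomial system with a logarithmic rate shows that the quadratic margin cannot be dropped.

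Bibliography: 17 titles.

\section*{Introduction}

Our main result is a sufficient condition for local controllability that is not tied to any order of expansion. The starting point is the following theorem of Avakov and Magaril-Il'yaev \cite[Theorem~1]{AM}. If one critical direction makes the second variation of the Lagrangian negative for all Pontryagin multipliers, then every small perturbation $y$ of the constraints is met by a trajectory within $O(|y|^{1/2})$ of the reference one. This hypothesis never holds at a singular process, that is, one with two opposite multipliers. It also fails if some multiplier has a nonnegative second variation.

We show that it suffices to decrease the Lagrangian of each multiplier near the Pontryagin set by a variation of its own, chosen continuously in the multiplier. The decrease may be arbitrarily small compared with the variation, and every $y$ of norm less than this decrease is attained (Theorem~\ref{T1}). For $C^2$ data and an interior control, one need only test a neighbourhood of the multipliers whose Morse index is less than the number of constraints (Theorem~\ref{T2}).

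For such dynamical systems, with at most quadratic growth in the control, we prove two converses. Call a multiplier coercive if it satisfies the maximum condition with a quadratic margin. If the multipliers of small index exist and are all coercive, the radius of the attained ball is given, up to constants, by a finite-dimensional minimax (Theorem~\ref{T4}). The process may be singular and of any order of abnormality. For analytic data, local controllability is then equivalent to a condition of finite order, and the best H\"older exponent exists and is rational. If instead the process is nonsingular and has at least one coercive multiplier, the condition of Theorem~\ref{T1} is itself necessary and gives the exact rate (Theorem~\ref{T5}).

There are three sections. The first treats an abstract control system. The second applies the results to differential equations and closes with comments on earlier work. The third contains the converses and two polynomial examples. One is singular, with exact exponent $3/16$. The other has a logarithmic rate, and no finite Taylor expansion of the data implies its controllability.

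\section{An abstract control system}

Let $X$ and $Y$ be Banach spaces, let $\cU$ be a set, and let $F\colon X\times\cU\to Y$ and $\Phi=(f,g)\colon X\to\RR^{m_1}\times\RR^{m_2}=\RR^m$. For $a,b\in\RR^{m_1}\times\RR^{m_2}$ write $a\preceq b$ if $a_1\le b_1$ in each coordinate and $a_2=b_2$. We study the system
\begin{equation}\label{sys}
F(x,u)=0,\quad u\in\cU,\quad \Phi(x)\preceq0
\end{equation}
near a solution $(\wx,\wu)$. Inactive inequalities play no part in local questions. We discard them, and assume that $\Phi(\wx)=0$ and $m\ge1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{definition}
The \emph{controllability radius} $R(\eps)$ is the supremum of all $\rho\ge0$ such that for every $y\in\RR^m$ with $|y|<\rho$ there is a pair $(x_y,u_y)\in X\times\cU$ with
\[
F(x_y,u_y)=0,\quad \Phi(x_y)\preceq y,\quad \|x_y-\wx\|\le\eps .
\]
The system is \emph{locally controllable} if $R(\eps)>0$ for all $\eps>0$.
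\end{definition}

This is local controllability in the sense of \cite{AM}. The bound $R(\eps)\ge c\eps^\gamma$ for small $\eps$ is equivalent to solvability for small $y$ with $\|x_y-\wx\|\le C|y|^{1/\gamma}$.

Fix an open ball $\mathcal O$ centred at $\wx$. Let $\mathcal E$ be the Banach space of $C^1$ maps $\mu\colon\mathcal O\to Y$ with finite norm $\sup\|\mu(x)\|+\sup\|\mu'(x)\|$. Put $F^u=F(\cdot,u)$ and $\wm=F^{\wu}$.

\medskip
{\bf Basic Assumptions.}
\begin{itemize}
\item[1)] $\Phi$ is $C^1$ on $\mathcal O$, every $F^u$ lies in $\mathcal E$, and $\widehat F_x=F_x(\wx,\wu)$ is invertible.
\end{itemize}
The map $(\mu,x)\mapsto\mu(x)$ is $C^1$. By the implicit function theorem, the equation $\mu(x)=0$ has a $C^1$ solution $x(\mu)$ with $x(\wm)=\wx$ on an open ball $\mathcal B\subset\mathcal E$ centred at $\wm$. Set
\[
G(\mu)=\Phi(x(\mu)).
\]
We take $\mathcal B$ so small that $x(\cdot)$ and $G$ are Lipschitz on it, with a constant $L\ge1$.
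\begin{itemize}
\item[2)] Let $u_1,\dots,u_k\in\cU$, and let $A$ be a compact set of probability vectors $\alpha$ for which $\mu_\alpha=\sum_i\alpha_iF^{u_i}\in\mathcal B$. For every $\eta>0$ there are pairs $(x_\alpha,u_\alpha)\in X\times\cU$, $\alpha\in A$, such that $F(x_\alpha,u_\alpha)=0$, $\|x_\alpha-x(\mu_\alpha)\|<\eta$, and $x_\alpha$ is continuous in $\alpha$.
\end{itemize}

The convex hull $\cC$ of $\{F^u:u\in\cU\}$ is the set of \emph{relaxed controls}. Put
\[
S=\{\la\in\RR^{m_1}_+\times\RR^{m_2}:|\la|=1\}.
\]
Then $a\preceq b$ if and only if $\langle\la,a\rangle\le\langle\la,b\rangle$ for all $\la\in S$. With $y^*_\la=-(\widehat F_x^{-1})^*\Phi'(\wx)^*\la$ we have
\begin{equation}\label{first}
\langle\la,G'(\wm)(F^u-\wm)\rangle=\langle y^*_\la,F(\wx,u)\rangle .
\end{equation}
The set $\Lambda$ of \emph{Pontryagin multipliers} consists of those $\la\in S$ for which \eqref{first} is nonnegative for all $u\in\cU$. It is the intersection of $S$ with a closed convex cone. Neighbourhoods of subsets of $S$ are taken in $S$, and a neighbourhood of the empty set may be empty.

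\begin{theorem}\label{T1}
Let the Basic Assumptions hold, and let $\cN$ be a compact neighbourhood of $\Lambda$. There are $\eps_0,\kappa>0$ with the following property. If $0<\rho\le\eps\le\eps_0$ and a continuous map $\mu\colon\cN\to\cC$ satisfies
\begin{equation}\label{main}
\|\mu(\la)-\wm\|\le\eps,\qquad \langle\la,G(\mu(\la))\rangle\le-\rho
\end{equation}
for all $\la\in\cN$, then $R(\kappa\eps)\ge\rho$. In particular, if such maps exist for arbitrarily small $\eps$, then system \eqref{sys} is locally controllable.
\end{theorem}

Only the component of $G(\mu(\la))$ along $\la$ is constrained. The other components may be much larger than $\rho$.

Fewer multipliers have to be tested under the following additional assumption.
\begin{itemize}
\item[3)] $\cU$ lies in a Banach space $Z$ and $\wu\in\operatorname{int}\cU$. The maps $F$ and $\Phi$ are $C^2$ near $(\wx,\wu)$ and $\wx$, and $u\mapsto F^u\in\mathcal E$ is Lipschitz near $\wu$.
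\end{itemize}
Then $J(u)=G(F^u)$ is $C^2$ near $\wu$. Define the second variation by
\begin{align*}
Q_\la[v]&=\langle\la,J''(\wu)[v,v]\rangle\\
&=\langle y_\la^*,F''(\wx,\wu)[(h,v),(h,v)]\rangle+\langle\la,\Phi''(\wx)[h,h]\rangle,
\end{align*}
where $h=-\widehat F_x^{-1}F_u(\wx,\wu)v$. Its index $\operatorname{ind}Q_\la$ is the supremum of the dimensions of subspaces of $Z$ on which it is negative definite. The set
\[
\Lambda_0=\{\la\in\Lambda:\operatorname{ind}Q_\la<m\}
\]
is compact, because the condition $\operatorname{ind}Q_\la\ge m$ is open in $\la$.

\begin{theorem}\label{T2}
Let {\rm 1)--3)} hold, and let $\cN_0$ be a compact neighbourhood of $\Lambda_0$. There are $\eps_0,\kappa>0$ with the following property. If $0<\eps\le\eps_0$, $0<\rho\le\eps^2$ and a continuous map $w\colon\cN_0\to Z$ satisfies
\[
\|w(\la)-\wu\|\le\eps,\qquad \langle\la,J(w(\la))\rangle\le-\rho
\]
for all $\la\in\cN_0$, then $R(\kappa\eps)\ge\rho$.
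\end{theorem}

The proofs rest on two propositions. The first is Theorem~\ref{T1} for $\cN=S$. The second is a general position statement.

\begin{proposition}\label{P1}
Let the Basic Assumptions hold, let $\rho>0$, and let $\eps>0$ be less than the radius of $\mathcal B$. If a continuous map $\mu\colon S\to\cC$ satisfies \eqref{main} on $S$, then $R(2L\eps)\ge\rho$.
\end{proposition}

\begin{proof}
Let $|y|<\rho$. The set $D=\{\theta\la:0\le\theta\le1,\ \la\in S\}$ is compact and convex. Extend $\mu$ to $D$ by $\mu(\theta\la)=(1-\theta)\wm+\theta\mu(\la)$.

Take a fine finite partition of unity $\{\beta_i\}$ on $D$ and points $z_i\in\operatorname{supp}\beta_i$. The map $z\mapsto\sum_i\beta_i(z)\mu(z_i)$ is uniformly as close to $\mu$ as we wish. It has values in $\mathcal B$, and it is a convex combination of finitely many fixed maps $F^u$ with continuous weights. So assumption 2) provides solutions $(x_z,u_z)$ of $F=0$, with $x_z$ continuous in $z\in D$, such that
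\[
\|x_z-\wx\|\le2L\eps,\qquad |\Phi(x_z)-G(\mu(z))|<\rho-|y| .
\]
Put $b(z)=\Phi(x_z)-y$. By \eqref{main}, $\langle z,b(z)\rangle<0$ for $z\in S$.

By Brouwer's theorem, the map sending $z\in D$ to the point of $D$ nearest to $z+b(z)$ has a fixed point $z$. At this point $\langle z'-z,b(z)\rangle\le0$ for all $z'\in D$. The choice $z'=0$ gives $\langle z,b(z)\rangle\ge0$, and hence $|z|<1$. We may therefore take $z'=z+\theta\la$ with any $\la\in S$ and small $\theta>0$. This gives $\langle\la,b(z)\rangle\le0$ on $S$, that is, $\Phi(x_z)\preceq y$.
\end{proof}

\begin{proposition}\label{P2}
Let $S_1\subset S$ be compact, and let $V$ be a finite-dimensional Euclidean space. Let $B_\la$ be linear operators on $V$ of rank at least $m$ that are Lipschitz in $\la\in S_1$. Then every continuous map $b\colon S_1\to V$ is a uniform limit of continuous maps $\widetilde b$ such that $B_\la\widetilde b(\la)\ne0$ on $S_1$.
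\end{proposition}

\begin{proof}
After an approximation we may assume that $b$ is Lipschitz. Let $d=\dim V$. Cover $S_1$ by finitely many compact sets, on each of which a fixed $m\times m$ minor of $B_\la$ does not vanish. On such a set, the equation $B_\la(b(\la)+v)=0$ expresses $m$ coordinates of $v$ as a locally Lipschitz function of $\la$ and of the other $d-m$ coordinates. Hence the vectors $v$ that solve it for some $\la\in S_1$ form a set of Hausdorff dimension at most $(m-1)+(d-m)<d$. Take $\widetilde b=b+v$ with a small $v$ outside this set.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
We modify $\mu$ away from $\Lambda$ so that it extends to $S$. Fix a continuous function $\chi\colon S\to[0,1]$ that vanishes near $\Lambda$ and satisfies $\operatorname{supp}(1-\chi)\subset\operatorname{int}\cN$. The compact set $S_1=\operatorname{supp}\chi$ does not meet $\Lambda$. So for each $\la\in S_1$ the expression \eqref{first} is negative for some $u$. A finite partition of unity gives $a>0$ and a continuous map $\nu\colon S_1\to\cC$ with
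\[
\langle\la,G'(\wm)(\nu(\la)-\wm)\rangle\le-2a .
\]
Since $G'$ is continuous and $\nu$ is bounded, differentiation in $\theta$ shows that there is $\delta>0$ such that
\begin{equation}\label{needle}
\langle\la,G((1-\theta)\mu'+\theta\nu(\la))\rangle\le\langle\la,G(\mu')\rangle-a\theta
\end{equation}
whenever $\la\in S_1$, $\mu'\in\cC$, $\|\mu'-\wm\|\le\delta$ and $0\le\theta\le\delta$. None of these choices depends on $\mu$, $\eps$ or $\rho$.

Now let $\mu$ satisfy \eqref{main}. Put $\mu_1=\chi\wm+(1-\chi)\mu$ on $\cN$ and $\mu_1=\wm$ outside $\cN$. Then
\[
\langle\la,G(\mu_1(\la))\rangle\le-\rho+L\eps\chi(\la),\qquad\la\in S .
\]
On $\cN$ this follows from the Lipschitz property of $G$. Outside $\cN$ it follows from $G(\wm)=0$ and $\rho\le L\eps$.

Put $\theta=L\eps\chi/a$ and $\mu_2=(1-\theta)\mu_1+\theta\nu$, with $\mu_2=\mu_1$ outside $S_1$. If $\eps_0$ is small, then $\mu_2\colon S\to\cC$ is continuous and $\|\mu_2-\wm\|\le C\eps$. By \eqref{needle}, $\langle\la,G(\mu_2(\la))\rangle\le-\rho$ on $S$. Proposition~\ref{P1} completes the proof.
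\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
Fix a continuous function $\chi\colon S\to[0,1]$ that vanishes near $\Lambda_0$ and satisfies $\operatorname{supp}(1-\chi)\subset\operatorname{int}\cN_0$. There is a compact neighbourhood $\cN$ of $\Lambda$ such that $\operatorname{ind}Q_\la\ge m$ on $S_1=\cN\cap\operatorname{supp}\chi$.

By compactness, there are a finite-dimensional subspace $V\subset Z$, equipped with a Euclidean norm, and $a>0$ with the following property. For each $\la\in S_1$, the symmetric operator $A_\la$ of the form $Q_\la|_V$ has at least $m$ eigenvalues below $-4a$. Let $B_\la$ be the positive part of $-A_\la-4aI$. It is Lipschitz in $\la$, since taking the positive part is the metric projection onto the cone of positive semidefinite operators. Its rank is at least $m$, and $Q_\la[q]\le-4a|q|^2$ on its range.

Let $L_1$ bound $\|J''\|$ near $\wu$, and let $w$ be as in the statement. On $\cN$ put $w_1=\chi\wu+(1-\chi)w$, with $w_1=\wu$ outside $\cN_0$. For $\la\in\cN_0$, compare the function $\theta\mapsto\langle\la,J(\wu+\theta(w(\la)-\wu))\rangle$ with its chord over $[0,1]$. This gives
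\begin{equation}\label{chord}
\langle\la,J(w_1)\rangle\le-(1-\chi)\rho+L_1\eps^2\chi\le-\rho+(L_1+1)\eps^2\chi .
\end{equation}
Outside $\cN_0$ the same inequalities are obvious.

For $\la\in S_1$, let $b(\la)\in V$ represent the functional $v\mapsto\langle\la,J'(w_1(\la))v\rangle$ on $V$. Given $\eta>0$, take $\widetilde b$ from Proposition~\ref{P2} with $|\widetilde b-b|<\eta$, and put
\[
q(\la)=-B_\la\widetilde b(\la)/|B_\la\widetilde b(\la)| .
\]
Then $Q_\la[q]\le-4a$. Also $\langle b,q\rangle\le\eta$, because $B_\la\ge0$.

Put $\theta=\eps((L_1+1)\chi/a)^{1/2}$ and $w_2=w_1+\theta q$, with $w_2=w_1$ outside $S_1$. The map $w_2$ is continuous on $\cN$, and $\|w_2-\wu\|\le C\eps$ with $C$ independent of $w$ and $\eta$. If $\eps_0$ is small, then $\langle\la,J''(u)[q,q]\rangle\le-2a$ on the segment from $w_1$ to $w_2$. Taylor's formula and \eqref{chord} give
\[
\langle\la,J(w_2)\rangle\le\langle\la,J(w_1)\rangle+\theta\eta-a\theta^2\le-\rho+C\eps\eta .
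\]
Apply Theorem~\ref{T1} to $\la\mapsto F^{w_2(\la)}$ and let $\eta\to0$.
\end{proof}

If the variations have an asymptotic expansion, it is enough to define them on $\Lambda$.

\begin{corollary}\label{C1}
Let the Basic Assumptions hold. Suppose that for small $s>0$ there are numbers $\rho(s)\in(0,s]$ and continuous maps $\mu_s\colon\Lambda\to\cC$ such that, uniformly on $\Lambda$ as $s\to0$,
\[
\|\mu_s(\la)-\wm\|=O(s),\qquad G(\mu_s(\la))\preceq\rho(s)(P(\la)+o(1)).
\]
Suppose also that $P$ is continuous and $\langle\la,P(\la)\rangle<0$ on $\Lambda$. Then $R(Cs)\ge c\rho(s)$ for small $s$. For $\rho(s)=s^\gamma$ this gives local controllability with $\|x_y-\wx\|\le C|y|^{1/\gamma}$.
\end{corollary}

\begin{proof}
If $\Lambda=\emptyset$, use Theorem~\ref{T1} with $\cN=\emptyset$. Otherwise let $\pi$ be the normalized metric projection onto the cone spanned by $\Lambda$. It retracts a neighbourhood of $\Lambda$ continuously onto $\Lambda$. Choose $\cN$ and $c\le1$ so that $\langle\la,P(\pi\la)\rangle\le-2c$ on $\cN$, and apply Theorem~\ref{T1} to $\mu_s\circ\pi$.
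\end{proof}

Let us recover \cite[Theorem~1]{AM}. Under assumption 3), let $q\colon\Lambda\to Z$ be continuous, with
\begin{equation}\label{second}
J'(\wu)q(\la)\preceq0,\qquad Q_\la[q(\la)]<0,\qquad\la\in\Lambda .
\end{equation}
Corollary~\ref{C1} applies with $\mu_s=F^{\wu+sq}$, $\rho(s)=s^2$ and $P=\frac12J''(\wu)[q,q]$. The theorem in \cite{AM} is the case of a constant $q$.

Two differences of setting should be noted. The extra variable $\xi\in\RR^n$ of \cite{AM} is included by adjoining it to the state, together with the equation $\xi-\xi'=0$ and a new control $\xi'$. Assumption 2) is the property for which the mix of controls is used in \cite[Proposition~2]{AM}, except that the neighbourhoods there may depend on the tuple of controls. This is immaterial for a constant $q$, since our proof then involves only $\wu+sq$ and finitely many controls independent of $s$.

As in \cite{AM}, a condition for controllability yields one for optimality.

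\begin{corollary}\label{C2}
Let $(\wx,\wu)$ minimize $f_0(x)$ among the solutions of \eqref{sys} with $x$ near $\wx$. Adjoin the inequality $f_0(x)-f_0(\wx)\le0$ to \eqref{sys}. Let the enlarged system satisfy the Basic Assumptions, and let $\cN$ be a compact neighbourhood of its set $\Lambda$. Then for every continuous $\mu\colon\cN\to\cC$ that is uniformly close enough to $\wm$ there is $\la\in\cN$ with $\langle\la,G(\mu(\la))\rangle\ge0$.
\end{corollary}

\begin{proof}
Otherwise \eqref{main} holds with some $\rho\in(0,\eps]$. Theorem~\ref{T1} then gives a solution of \eqref{sys} within $\kappa\eps$ of $\wx$ with $f_0(x)\le f_0(\wx)-\rho/2$.
\end{proof}

\section{Application to dynamical systems}

Consider the system
\begin{equation}\label{ode}
\dot x=\varphi(t,x,u),\quad u(t)\in U,\quad \Phi(x(t_0),x(t_1))\preceq0 .
\end{equation}
Here $U$ is any subset of $\RR^r$, the maps $\varphi$ and $\varphi_x$ are continuous on $[t_0,t_1]\times\RR^n\times U$, and $\Phi=\Phi(\zeta_1,\zeta_2)$ is $C^1$ on $\RR^n\times\RR^n$.

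A control is a pair $w=(\xi,u)$, where $\xi\in\RR^n$ is the initial state and $u$ is a measurable function with values in a compact subset of $U$. If its trajectory $x_w$ exists on $[t_0,t_1]$, we write $J(w)=\Phi(x_w(t_0),x_w(t_1))$. Fix a control $\ww=(\widehat\xi,\wu)$ with trajectory $\wx$ and $J(\ww)=0$. A hat over a derivative means that it is evaluated along this process. Trajectories carry the uniform norm, and $\|\cdot\|_2$ is the $L_2$ norm.

System \eqref{ode} takes the form \eqref{sys} with $X=Y=C([t_0,t_1],\RR^n)$ and
\[
F(x,w)(t)=x(t)-\xi-\int_{t_0}^t\varphi(\tau,x(\tau),u(\tau))\,d\tau .
\]
Let $\mathcal O$ have radius $1$. Then
\begin{multline}\label{dist}
\|F^w-F^{w'}\|\le|\xi-\xi'|+2\int_{t_0}^{t_1}\max_{|x-\wx(t)|\le1}\bigl(|\varphi(t,x,u)-\varphi(t,x,u')|\\
+|\varphi_x(t,x,u)-\varphi_x(t,x,u')|\bigr)\,dt .
\end{multline}
Thus needle variations and small shifts of switching times are small in $\mathcal E$.

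Put $H(t,x,u,p)=\langle p,\varphi(t,x,u)\rangle$. Regarding $\la$ as a row, define $p_\la$ by
\begin{equation}\label{adj}
-\dot p=p\,\widehat\varphi_x,\qquad p(t_1)=-\la\widehat\Phi_{\zeta_2}.
\end{equation}
Some statements use the following smoothness condition.
\begin{itemize}
\item[(S)] The values of $\wu$ lie in a compact subset of $\operatorname{int}U$, the map $\Phi$ is $C^2$, and $\varphi$ has continuous first and second derivatives in $(x,u)$ on $[t_0,t_1]\times\RR^n\times\operatorname{int}U$.
\end{itemize}
Under (S) we put $Z=\RR^n\times L_\infty([t_0,t_1],\RR^r)$. For $q=(\zeta,v)\in Z$, let $Tq$ be the solution of $\dot h=\widehat\varphi_xh+\widehat\varphi_uv$, $h(t_0)=\zeta$.

\begin{theorem}\label{T3}
Theorem~\ref{T1} and Corollary~\ref{C1} hold for system \eqref{ode}. The set $\Lambda$ consists of all $\la\in S$ such that $p_\la(t_0)=\la\widehat\Phi_{\zeta_1}$ and
\[
\max_{u\in U}H(t,\wx(t),u,p_\la(t))=H(t,\wx(t),\wu(t),p_\la(t))\quad\text{for almost all }t.
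\]
Under {\rm(S)}, Theorem~\ref{T2} holds as well. With $h=Tq$ and $\overline h=(h(t_0),h(t_1))$,
\[
Q_\la[q]=\langle\la,\widehat\Phi''[\overline h,\overline h]\rangle-\int_{t_0}^{t_1}\langle p_\la,\widehat\varphi_{(x,u)(x,u)}[(h,v),(h,v)]\rangle\,dt .
\]
\end{theorem}

\begin{proof}
Assumption 1) follows from uniform continuity on compact sets and the unique solvability of linear Volterra equations. Under (S), assumption 3) follows from uniform continuity and \eqref{dist}.

To verify 2), let $w_i=(\xi_i,u_i)$ be the given controls and put $\overline x_\alpha=x(\mu_\alpha)$. Divide $[t_0,t_1]$ into $j$ equal intervals. Divide each of these into consecutive parts in the proportions $\alpha_1,\dots,\alpha_k$, and let $\chi_i$ be the indicator of the union of the $i$th parts. Put $w_\alpha=(\sum\alpha_i\xi_i,\sum\chi_iu_i)$. For a step function $b$,
\[
\max_t\Bigl|\int_{t_0}^t(\chi_i-\alpha_i)b\,d\tau\Bigr|\to0\quad\text{as }j\to\infty,
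\]
uniformly in $\alpha$. Since $|\chi_i-\alpha_i|\le1$, this also holds uniformly for $b$ in any compact subset of $L_1$. We apply it to the functions $\varphi(\cdot,\overline x_\alpha,u_i)$, $\alpha\in A$, and find that $F(\overline x_\alpha,w_\alpha)\to0$ uniformly on $A$.

By Gronwall's inequality, the trajectory $x_\alpha$ of $w_\alpha$ exists for large $j$ and tends to $\overline x_\alpha$ uniformly on $A$. For fixed $j$, a small change of $\alpha$ changes $\sum\chi_iu_i$ only on a set of small measure. The same inequality therefore shows that $x_\alpha$ is continuous in $\alpha$.

Finally, integration by parts against $p_\la$ turns \eqref{first} into
\[
(\la\widehat\Phi_{\zeta_1}-p_\la(t_0))(\xi-\widehat\xi)+\int_{t_0}^{t_1}\bigl(H(t,\wx,\wu,p_\la)-H(t,\wx,u,p_\la)\bigr)\,dt .
\]
To obtain the description of $\Lambda$, vary $\xi$, and replace $\wu$ on arbitrary measurable sets by points of a countable dense subset of $U$. The same integration by parts gives the formula for $Q_\la$.
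\end{proof}

We now comment on earlier work and on the sources of the methods.

The process is \emph{singular} in the sense of \cite{AM} when $\Lambda$ contains two opposite vectors. Since $Q_{-\la}=-Q_\la$, no constant $q$ can then satisfy \eqref{second}. Second-order conditions were later extended to local infimum trajectories in \cite{AM2}. For second-order optimality conditions with general control sets see Ioffe \cite{I}, and for piecewise regular extremals see Agrachev and Motta \cite{AMo}.

For smooth maps, the classical tools at an abnormal point are 2-regularity \cite{AAK}, and the regular zero and index theorems of Agrachev and Sarychev \cite{ASa}, \cite[Chapter~20]{AS}. A regular zero $q_0$ of the Hessian gives a solution of \eqref{second}. Indeed, regularity provides $q_1(\la)\in\ker J'(\wu)$, linear in $\la$, with $\langle\la,J''(\wu)[q_0,q_1(\la)]\rangle=-|\la|^2$. One then takes $q=q_0+\delta q_1$ with small $\delta>0$. The idea of retaining only multipliers of bounded index comes from \cite{ASa} and from Arutyunov \cite{Ar}. We do not claim to improve their index bounds. The point of Theorem~\ref{T2} is that the remaining multipliers can be treated by variations of any order.

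Open mapping theorems of third and higher order were proved by Boarotto, Monti and Palmurella \cite{BMP} and by Boarotto, Monti and Socionovo \cite{BMS}. Like the second-order results, they use finitely many derivatives. Example~2 below is covered by Theorem~\ref{T1}, but by no condition that depends on a finite Taylor expansion.

Proposition~\ref{P1} adapts the classical acute angle form of Brouwer's theorem. The set of pairs $(\la,v)$ on which $Q_\la[v]$ has a fixed sign was used by Agrachev \cite{A1} to study quadratic maps. The verification of 2) is Gamkrelidze's approximation lemma \cite{G}; the abstract mix of controls is credited in \cite{AM} to Tikhomirov. In the next section we use the increment formula with the Weierstrass function (see \cite{MO}) and a finite-dimensional reduction of the kind used in Morse theory \cite{M}. Such a reduction was combined with subanalytic geometry by Agrachev \cite{A2}, for the sub-Riemannian distance in the absence of abnormal minimizers.

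The condition of Theorem~\ref{T1} is not necessary in complete generality. The system $x=u\in\mathbb C$, $x^2=0$ is locally controllable. But if $\langle\la,x(\la)^2\rangle<0$ on the unit circle, then $x(\la)^2$ has winding number $1$, which is impossible. So a converse requires assumptions.

\section{Processes with coercive multipliers. Examples}

Throughout this section, system \eqref{ode} satisfies (S) and the growth condition
\begin{equation}\label{growth}
|\varphi(t,x,u)|+|\varphi_x(t,x,u)|\le C(1+|u|^2),\qquad|x-\wx(t)|\le1,\quad u\in U .
\end{equation}
The latter is automatic for compact $U$. The results below remain true, with the same proofs, if $R$ is defined using all bounded measurable functions $u$ with values in $U$.

\begin{definition}
A multiplier $\la\in\Lambda$ is \emph{coercive} if there is $c_0>0$ such that, for almost all $t$ and all $u\in U$,
\begin{equation}\label{coer}
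H(t,\wx(t),\wu(t),p_\la(t))-H(t,\wx(t),u,p_\la(t))\ge c_0|u-\wu(t)|^2 .
\end{equation}
\end{definition}

This is a uniform version of the strengthened Legendre and Weierstrass conditions. It does not require $Q_\la$ to be nonnegative or nondegenerate.

We give $Z$ the scalar product of $\RR^n\times L_2$, in addition to its own norm. For a finite-dimensional subspace $E\subset Z$, let $\Pi$ be the orthogonal projection onto $E$ and $|z|$ the Euclidean norm on $E$. If $\Lambda_0=\emptyset$, Theorem~\ref{T2} already gives $R(\eps)\ge c\eps^2$. The next theorem treats the other case.

\begin{theorem}\label{T4}
Suppose that $\Lambda_0$ is nonempty and that all its elements are coercive. There are a compact neighbourhood $\cN$ of $\Lambda_0$, a finite-dimensional subspace $E\subset Z$ and $\delta>0$ such that the following statements hold.

{\rm(a)} For $\la\in\cN$ and small $z\in E$, the minimum
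\[
\psi(\la,z)=\min\{\langle\la,J(w)\rangle:\Pi(w-\ww)=z,\ \|x_w-\wx\|\le\delta\}
\]
is attained and is a $C^1$ function of $(\la,z)$.

{\rm(b)} Put $\Omega(\eps)=-\min_{|z|\le\eps}\max_{\la\in\cN}\psi(\la,z)$. For all small $\eps>0$,
\begin{equation}\label{two}
\Omega(\eps/C)\le R(\eps)\le C\,\Omega(C\eps).
\end{equation}
Thus the system is locally controllable if and only if $z=0$ is not a local minimum point of $\max_{\la\in\cN}\psi(\la,z)$.

{\rm(c)} Let $\varphi$ and $\Phi$ be real analytic on $[t_0,t_1]\times\RR^n\times\operatorname{int}U$ and $\RR^{2n}$. Then either $R(\eps)=0$ for small $\eps$, or there is a rational $\gamma\ge2$ such that
\[
c\eps^\gamma\le R(\eps)\le C\eps^\gamma\quad\text{for small }\eps .
\]
The second case occurs if and only if there are a polynomial curve $z(s)$ with $z(0)=0$ and an integer $N$ such that $\psi(\la,z(s))\le-cs^N$ for all $\la\in\cN$ and small $s>0$.
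\end{theorem}

The last condition involves only the Taylor polynomial of $\psi(\la,\cdot)$ of degree $N$. Nothing is assumed about the multipliers outside $\Lambda_0$, so the process may be singular.

For nonsingular processes, one coercive multiplier is enough to make Theorem~\ref{T1} exact.

\begin{theorem}\label{T5}
Suppose that $\Lambda$ contains a coercive multiplier and no two opposite vectors. There are a compact neighbourhood $\cN$ of $\Lambda$ and $C>0$ such that, for each small $\eps$ with $R(\eps)>0$, some control $w$ satisfies
\[
\|F^w-\wm\|\le C\eps,\qquad\langle\la,G(F^w)\rangle\le-R(\eps)/C\quad\text{for all }\la\in\cN .
\]
\end{theorem}

We first prove two propositions. In both of them the competing control need not be close to $\ww$; only its trajectory is close to $\wx$.

\begin{proposition}\label{P3}
Let $\Lambda'$ be a nonempty compact set of coercive multipliers. There are a neighbourhood $\cN'$ of $\Lambda'$ and $\delta_0,c,C,M>0$ with the following properties. For $\la\in\cN'$ we have $-H_{uu}(t,\wx,\wu,p_\la)\ge cI$ almost everywhere. Further, let $w^*=(\xi^*,u^*)$ and $w=(\xi,u)$ be controls with trajectories $x^*$ and $x$, where $\|w^*-\ww\|_Z\le\delta_0$ and $\|x-\wx\|\le\delta_0$. Put $h=x-x^*$ and $v=u-u^*$. Then, for $\la\in\cN'$,
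\begin{gather}
\langle\la,J(w)-J(w^*)-J'(w^*)(w-w^*)\rangle\ge c(\|v\|_2^2-M^2\|h\|^2),\label{incr}\\
\|h-T(w-w^*)\|\le C(\|w^*-\ww\|_Z+\|h\|+\|v\|_2)(\|h\|+\|v\|_2).\label{lin}
\end{gather}
\end{proposition}

\begin{proof}
By compactness it suffices to work near one multiplier $\la^0$ that satisfies \eqref{coer}. Along the reference process it has $H_u=0$ and $-H_{uu}\ge2c_0I$. Fix $\sigma>0$ so small that the closed balls of radius $\sigma$ about the points $\wu(t)$ lie in a compact subset of $\operatorname{int}U$. We also require that $-H_{uu}(t,x,u,p)\ge c_0I$ whenever $x,u,p$ are within $\sigma$ of $\wx(t),\wu(t),p_{\la^0}(t)$. This gives the first assertion.

Take $\delta_0\le\sigma/2$. Let $p$ solve \eqref{adj} with the derivatives taken along $(x^*,u^*)$. It is uniformly close to $p_{\la^0}$ when $\delta_0$ and $|\la-\la^0|$ are small. We omit the arguments $t$ and $p$, and put
\[
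W=H(x^*,u^*)-H(x^*,u)+H_u(x^*,u^*)v .
\]
If $|u-\wu|\le\sigma$, Taylor's formula gives $W\ge c_0|v|^2/2$. If $|u-\wu|>\sigma$, then
\[
|v|\le2|u-\wu|,\qquad 1+|u|^2\le C|v|^2 .
\]
In this case, by \eqref{growth}, $W$ differs from the left side of \eqref{coer} for $\la^0$ by at most $c_0|u-\wu|^2/2$, once $\delta_0$ and $|\la-\la^0|$ are small. So in both cases $W\ge c_0|v|^2/8$.

Using (S) in the first case and \eqref{growth} in the second, we also have, for $0\le\theta\le1$,
\begin{gather}
|\varphi_x(x^*+\theta h,u)-\varphi_x(x^*,u^*)|\le C(|h|+|v|+|v|^2),\label{r1}\\
|\varphi(x,u)-\varphi(x^*,u^*)-\varphi_x(x^*,u^*)h-\varphi_u(x^*,u^*)v|\le C(|h|^2+|v|^2).\label{r2}
\end{gather}
Expand $\Phi$ at the ends of $x^*$ and integrate $(ph)^{\textstyle\cdot}$. This shows that the left side of \eqref{incr} equals
\[
\int W\,dt-\int\bigl(H(x,u)-H(x^*,u)-H_x(x^*,u^*)h\bigr)\,dt+O(\|h\|^2).
\]
By \eqref{r1}, this is at least
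\[
\frac{c_0}8\|v\|_2^2-C\|h\|(\|h\|+\|v\|_2+\|v\|_2^2).
\]
Since $\|h\|\le C\delta_0$, Young's inequality gives \eqref{incr} for small $\delta_0$.

The derivatives in \eqref{r2} differ from $\widehat\varphi_x$ and $\widehat\varphi_u$ by $O(\|w^*-\ww\|_Z)$. Hence \eqref{r2} and Gronwall's inequality give \eqref{lin}.
\end{proof}

For $\la\in\Lambda$ we have $\la J'(\ww)=0$. So \eqref{incr} with $w^*=\ww$ has the following consequence. If $\la\in\Lambda'$ and $\eps\le\delta_0$, then
\begin{equation}\label{apriori}
\|x_w-\wx\|\le\eps,\quad\langle\la,J(w)\rangle\le0\quad\Longrightarrow\quad\|u-\wu\|_2\le M\eps .
\end{equation}

\begin{proposition}\label{P4}
In the setting of Proposition~\ref{P3}, let $\cN\subset\cN'$ be compact. There are a finite-dimensional subspace $E\subset Z$, a number $\delta>0$ and a $C^1$ map $w(\la,z)\in Z$, defined near $\cN\times\{|z|\le\delta\}$ in $\RR^m\times E$, such that
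\[
w(\la,0)=\ww,\qquad\Pi(w(\la,z)-\ww)=z .
\]
Moreover, $\langle\la,J(w)\rangle\ge\langle\la,J(w(\la,z))\rangle$ whenever $\la\in\cN$, $|z|\le\delta$, $\Pi(w-\ww)=z$ and $\|x_w-\wx\|\le\delta$. For analytic data the map $w(\la,z)$ is analytic.
\end{proposition}

\begin{proof}
Take a grid $t_0=\tau_0<\dots<\tau_j=t_1$ of mesh $\Delta$. Each coordinate of $q\mapsto(Tq)(\tau_i)$ is the scalar product with an element of $Z$. Let $E$ be the span of these elements, and put $Z_0=\ker\Pi$.

If $q=(\zeta,v)\in Z_0$, then $Tq$ vanishes on the grid. Hence $\zeta=0$ and $J'(\ww)q=0$. Also $\|Tq\|\le C\Delta\|Tq\|+C\Delta^{1/2}\|v\|_2$, with $C$ independent of the grid. Fix the grid so fine that
\begin{equation}\label{grid}
\|Tq\|\le\|v\|_2/(2M),\qquad q\in Z_0 .
\end{equation}
Apply \eqref{incr} to $w^*=\ww$ and $w=\ww+sq$, divide by $s^2$, and let $s\to0$. With \eqref{grid} this gives $Q_\la[q]\ge\frac32c\|v\|_2^2$ for $q\in Z_0$ and $\la\in\cN$.

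For $w$ near $\ww$, the functional $\la J'(w)$ is the scalar product with
\[
\Gamma(\la,w)=(\la\Phi_{\zeta_1}-p(t_0),\,-H_u)\in Z,
\]
where $p$ and the derivatives are taken along the process $w$. The map $\Gamma$ is $C^1$. For analytic data it is analytic, because substitution into an analytic function is analytic in the uniform norm near a function with values in a compact subset of its domain. Consider the equation
\begin{equation}\label{LS}
(I-\Pi)\Gamma(\la,\ww+z+q)=0,\qquad q\in Z_0 .
\end{equation}
It holds for $z=0$, $q=0$ and every $\la\in\RR^m$.

Let $\la\in\cN$. The operator $\Gamma_w(\la,\ww)$ differs from the isomorphism $(\zeta,v)\mapsto(\zeta,-\widehat H_{uu}v)$ of $Z$ by a compact operator. Indeed, the other terms either have finite rank or factor through the variations of $x$ and $p$, and these variations are bounded and equi-Lipschitz on the unit ball of $Z$. So the derivative of the left side of \eqref{LS} in $q$ is a Fredholm operator of index zero on $Z_0$. Its quadratic form is $Q_\la|_{Z_0}$, so it is injective and hence invertible.

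The implicit function theorem, with its uniqueness assertion and the compactness of $\cN$, gives a solution $q(\la,z)$ near $\cN\times\{0\}$ with $q(\la,0)=0$. It is $C^1$, and analytic for analytic data. Put $w(\la,z)=\ww+z+q(\la,z)$. Then
\begin{equation}\label{size}
\|w(\la,z)-\ww\|_Z\le C|z| .
\end{equation}

Finally, let $w$ be as in the statement, put $w^*=w(\la,z)$, and suppose that $\langle\la,J(w)\rangle\le\langle\la,J(w^*)\rangle$. Since $w-w^*\in Z_0$, equation \eqref{LS} gives $\langle\la,J'(w^*)(w-w^*)\rangle=0$. So $\|v\|_2\le M\|h\|$ by \eqref{incr}. Now \eqref{lin}, \eqref{grid} and \eqref{size} give $\|h\|\le(\frac12+C\delta)\|h\|$. For small $\delta$ this forces $h=0$, and so $J(w)=J(w^*)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T4}]
The left side of \eqref{coer} is linear in $\la$. Hence no convex combination of elements of $\Lambda_0$ is zero. By separation, there are a unit vector $e$ and $c_1>0$ such that $\langle\la,e\rangle\ge c_1$ near $\Lambda_0$.

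Apply Proposition~\ref{P3} with $\Lambda'=\Lambda_0$. Choose a neighbourhood $\cN\subset\cN'$ of $\Lambda_0$ on which $\langle\la,e\rangle\ge c_1$, and which is the intersection of $S$ with a finite union of closed balls. Proposition~\ref{P4} gives (a), with $\psi(\la,z)=\langle\la,J(w(\la,z))\rangle$.

We have $\psi(\la,0)=0$. For $\la\in\Lambda_0$, the equality $\la J'(\ww)=0$ and \eqref{size} give $|\psi(\la,z)|\le C|z|^2$. Therefore
\begin{equation}\label{quad}
0\le\Omega(\eps)\le C\eps^2 .
\end{equation}
Suppose that $\Omega(\eps)>0$, and let $z$ attain the minimum in its definition. By \eqref{size} and \eqref{quad}, Theorem~\ref{T2} applies to $\la\mapsto w(\la,z)$, with $\rho=\Omega(\eps)$ and with $C\eps$ in place of $\eps$. This proves the left inequality in \eqref{two}.

For the right inequality, let $0<\rho<R(\eps)$. There is a control $w$ with $\|x_w-\wx\|\le\eps$ and $J(w)\preceq-\rho e$. Then $\langle\la,J(w)\rangle\le-c_1\rho$ on $\cN$. By \eqref{apriori}, the vector $z=\Pi(w-\ww)$ has $|z|\le(1+M)\eps$. By (a), $\psi(\la,z)\le-c_1\rho$ on $\cN$. Thus $c_1\rho\le\Omega((1+M)\eps)$, which proves (b).

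For (c) we use two facts about the structure $\RR_{\rm an}$; see \cite{BM,DM}. Its sets are obtained by Boolean operations and projections from polynomial inequalities and from graphs of analytic functions restricted to compact boxes. First, a function of one variable definable in $\RR_{\rm an}$ either vanishes for small $\eps>0$ or is asymptotic to $a\eps^\gamma$ as $\eps\to+0$, with $a\ne0$ and $\gamma$ rational. Second, every point in the closure of a definable set is the origin of an analytic arc that lies in the set for small positive values of the parameter.

The function $\psi$ is analytic near the compact semialgebraic set $\cN\times\{|z|\le\delta\}$. Hence $\Theta(z)=\max_{\la\in\cN}\psi(\la,z)$ and $\Omega$ are definable. The first fact, \eqref{quad} and \eqref{two} give the alternative in (c).

In the second case, $0$ lies in the closure of $\{\Theta<0\}$. The two facts give an analytic arc with $z(0)=0$ and $\Theta(z(s))\le-2cs^N$ for some integer $N$. Since $\Theta$ is Lipschitz, the Taylor polynomial of degree $N$ of this arc is the required curve. Conversely, such a curve makes $\Omega$ positive, and hence $R$ positive.
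\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T5}]
The closed convex cone spanned by $\Lambda$ contains no line. So there are a unit vector $e$ and a compact neighbourhood $\cN$ of $\Lambda$ on which $\langle\la,e\rangle\ge c$. Take $w$ with $\|x_w-\wx\|\le\eps$ and $J(w)\preceq-R(\eps)e/2$. By \eqref{apriori}, applied to the coercive multiplier, $v=u-\wu$ has $\|v\|_2\le M\eps$. By (S) and \eqref{growth}, the integrand in \eqref{dist} for $w'=\ww$ is at most $C(|v|+|v|^2)$. Hence $\|F^w-\wm\|\le C\eps$, and $G(F^w)=J(w)$ satisfies the required inequality.
\end{proof}

We finish with two examples. The first illustrates Theorem~\ref{T4} at a singular process. The second shows that its conclusion (c) can fail when some elements of $\Lambda_0$ are not coercive. In both, the reference process is zero.

\medskip
{\bf Example 1.} On $[0,\pi]$, with $U=\RR^2$ and $\Phi=(x(0),x(\pi))$, consider
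\begin{gather*}
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2,\\
\dot x_4=u_1^2+u_2^2-x_1^2-x_2^2+x_1^4-x_1x_2^4,\qquad x(0)=x(\pi)=0 .
\end{gather*}
The multipliers are the unit vectors $\la=(p,-p)$, where $p=-(0,0,\beta,\alpha)$ and $\alpha\ge0$. So the process is singular. The multipliers with $\alpha>0$ are coercive. For $\alpha=0$, the form $Q_\la=2\beta\int h_1v_2\,dt$ has infinite index, as one sees by taking $v_2=-\beta h_1$. Thus all elements of $\Lambda_0$ are coercive. For $\beta=0$, Wirtinger's inequality shows that $Q_\la\ge0$ on a subspace of codimension $4<m=8$. Hence $\Lambda_0\ne\emptyset$, and Theorem~\ref{T4} applies.

To find the exponent, take $x(0)=0$ and the controls that produce
\[
x_1=\tfrac12s^{4/3}\sin t-\beta s^{13/3}\sin2t,\qquad x_2=s\sin t .
\]
Then $x_1(\pi)=x_2(\pi)=0$, and
\[
x_3(\pi)=-\tfrac43\beta s^{16/3},\qquad x_4(\pi)=-(a+o(1))s^{16/3},\qquad a=\tfrac8{15}-\tfrac{3\pi}{128}>0 .
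\]
Corollary~\ref{C1} applies with $\rho(s)=s^{16/3}$ and $\langle\la,P(\la)\rangle=-\frac43\beta^2-a\alpha<0$.

Conversely, let $\|x\|\le\eps$, $x(0)=0$ and $x_1(\pi)=x_2(\pi)=0$. Wirtinger's inequality and the bound $x_1x_2^4\le x_1^4+|x_2|^{16/3}$ give $x_4(\pi)\ge-\pi\eps^{16/3}$. Therefore
\[
c\eps^{16/3}\le R(\eps)\le\pi\eps^{16/3},
\]
and the best estimate is $\|x_y\|\le C|y|^{3/16}$.

\medskip
{\bf Example 2.} On $[0,1]$, with $U=\RR$, consider
\begin{gather*}
\dot x_1=0,\qquad\dot x_2=u,\qquad\dot x_3=u^2-x_1^2,\qquad\dot x_4=tu^2-x_1^2x_2^2,\\
\Phi=(x_2(0),x_3(0),x_4(0),x_3(1),x_4(1))=0 .
\end{gather*}
The multipliers are the unit vectors $(0,-\alpha,-\beta,\alpha,\beta)$ with $\alpha\ge0$ and $\alpha+\beta\ge0$, and $H(t,0,u,p_\la)=-(\alpha+\beta t)u^2$. The process is nonsingular, and all multipliers but two are coercive. The multiplier with $\alpha=0$ has index zero and is not coercive. We claim that, for small $\eps$,
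\begin{equation}\label{log}
e^{-C/\eps^2}\le R(\eps)\le e^{-1/\eps^2}.
\end{equation}
Below, $a>0$ and $\ell$ are related by $\ell=\int_0^1(t+a)^{-1}dt=\log(1+1/a)$.

For the upper bound, let $\Phi=(0,0,0,0,-\rho)$ and $|x_1|\le\eps$. Then $\int u^2\,dt=x_1^2$. The Cauchy--Schwarz inequality gives $x_2^2\le\ell\int(t+a)u^2\,dt$. With $\ell=\eps^{-2}$ we obtain
\begin{equation}\label{flat}
\rho=x_1^2\int_0^1x_2^2\,dt-\int_0^1tu^2\,dt\le a\int_0^1u^2\,dt\le\frac{\eps^2}{e^{1/\eps^2}-1}\le e^{-1/\eps^2}.
\end{equation}

For the lower bound, take $\ell=6/s^2$, $x(0)=(s,0,0,0)$ and $u=b/(t+a)$. Then $x_3(1)=b^2I_1-s^2$ and $x_4(1)=-b^2I_2$, where
\[
I_1=\int_0^1\frac{dt}{(t+a)^2}\le e^\ell,\qquad
I_2=s^2\int_0^1\log^2\Bigl(1+\frac ta\Bigr)dt-\int_0^1\frac{t\,dt}{(t+a)^2}.
\]
By concavity, $\log(1+t/a)\ge t\ell$. So $I_2\ge s^2\ell^2/3-\ell=\ell\ge1$ for small $s$. Choose $b^2=s^2/(I_1+2I_2)$ and put $\rho(s)=b^2I_2$. Then
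\[
\Phi=\rho(s)(0,0,0,-2,-1),\qquad \frac{s^2}{e^\ell+2}\le\rho(s)\le\frac{s^2}2 .
\]
Since $\int u^2\,dt\le s^2$, formula \eqref{dist} shows that this variation has size $O(s)$. Also $2\alpha+\beta>0$ on $\Lambda$. Corollary~\ref{C1} now gives the lower bound in \eqref{log}.

Thus the system is locally controllable, and the best estimate is
\[
\|x_y\|\le C\bigl(\log(1/|y|)\bigr)^{-1/2}.
\]
Finally, add $x_1^{2N}$ to the equation for $x_4$, where $N\ge1$ is arbitrary. Suppose that the first four components of $\Phi$ vanish. For small $x_1\ne0$, the estimate \eqref{flat} with $\eps=|x_1|$ gives $x_4(1)\ge x_1^{2N}-e^{-1/x_1^2}>0$. For $x_1=0$ we have $u=0$ and $x_4(1)=0$. So the modified system is not locally controllable, although its Taylor expansion agrees with that of the original system up to order $2N-1$.

\begin{thebibliography}{99}

\bibitem{AM} E.\,R.~Avakov, G.\,G.~Magaril-Il'yaev, \emph{Controllability and necessary second-order optimality conditions in optimal control problems}, arXiv:1709.00683 (2017). See also Sb. Math. \textbf{210}:1 (2019), 1--23. Statements are cited by their numbers in the arXiv version.

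\bibitem{AM2} E.\,R.~Avakov, G.\,G.~Magaril-Il'yaev, \emph{Controllability and second-order necessary conditions for local infimum trajectories in optimal control}, Proc. Steklov Inst. Math. \textbf{321} (2023), 1--23.

\bibitem{I} A.\,D.~Ioffe, \emph{Towards the theory of strong minimum. A view from variational analysis}, arXiv:1904.10647 (2019).

\bibitem{AMo} A.\,A.~Agrachev, M.~Motta, \emph{Second order optimality conditions for piecewise regular extremals in optimal control}, arXiv:2607.10434 (2026).

\bibitem{AAK} E.\,R.~Avakov, A.\,V.~Arutyunov, D.\,Yu.~Karamzin, \emph{An investigation of smooth maps in a neighbourhood of an abnormal point}, Izv. Math. \textbf{78} (2014), 213--250.

\bibitem{ASa} A.\,A.~Agrachev, A.\,V.~Sarychev, \emph{Abnormal sub-Riemannian geodesics: Morse index and rigidity}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{13} (1996), 635--690.

\bibitem{AS} A.\,A.~Agrachev, Yu.\,L.~Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

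\bibitem{Ar} A.\,V.~Arutyunov, \emph{Optimality Conditions: Abnormal and Degenerate Problems}, Kluwer, 2000.

\bibitem{BMP} F.~Boarotto, R.~Monti, F.~Palmurella, \emph{Third order open mapping theorems and applications to the end-point map}, arXiv:1907.11016 (2019).

\bibitem{BMS} F.~Boarotto, R.~Monti, A.~Socionovo, \emph{Higher order Goh conditions for singular extremals of corank 1}, arXiv:2202.00300 (2022).

\bibitem{A1} A.\,A.~Agrachev, \emph{Topology of quadratic maps and Hessians of smooth maps}, J. Soviet Math. \textbf{49} (1990), 990--1013.

\bibitem{G} R.\,V.~Gamkrelidze, \emph{Principles of Optimal Control Theory}, Plenum Press, 1978.

\bibitem{MO} A.\,A.~Milyutin, N.\,P.~Osmolovskii, \emph{Calculus of Variations and Optimal Control}, Amer. Math. Soc., 1998.

\bibitem{M} J.~Milnor, \emph{Morse Theory}, Princeton University Press, 1963.

\bibitem{A2} A.\,A.~Agrachev, \emph{Compactness for sub-Riemannian length-minimizers and subanalyticity}, Rend. Sem. Mat. Univ. Politec. Torino \textbf{56}:4 (1998), 1--12.

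\bibitem{BM} E.~Bierstone, P.\,D.~Milman, \emph{Semianalytic and subanalytic sets}, Publ. Math. IH\'ES \textbf{67} (1988), 5--42.

\bibitem{DM} L.~van den Dries, C.~Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J. \textbf{84} (1996), 497--540.

\end{thebibliography}

\end{document}
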